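# A Sharp Approximation Threshold for Lagrangian Branch and Bound on the Combinatorial Integral Approximation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *combinatorial integral approximation problem* (CIAP) rounds a relaxed control with $m$ modes on $N$ time intervals to a binary one. Jung, Reinelt and Sager analyzed a branch and bound method for it in terms of the Lagrangian relaxation. We determine which approximation factors this relaxation can certify when the binary variables may be branched on in any order.

For fixed $m$ and no constraint other than SOS1, the threshold is $3-\frac1{m-1}$. For every smaller factor, some instances need $2^{\Omega(N)}$ subproblems. For every larger factor, all instances have branching trees of quasi-polynomial size. On equidistant grids the threshold is $2-\frac1{m-1}$, and it is attained with linearly many nodes. If a limit on the number of switches is part of the input, every constant factor can require an exponentially large tree.

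**Keywords:** optimal control, integer programming, Lagrangian relaxation, branch and bound, lower bounds

## 1 Introduction

Control problems with valves, gears or other discrete actuators are often solved in two stages. A relaxed control is computed first. It is then replaced by a binary control whose integral stays close to that of the relaxed one. Under regularity assumptions, the distance between the integrals bounds the error in the states [12]. Minimizing this distance is the CIAP, introduced in [13].

Jung, Reinelt and Sager [9] studied the Lagrangian relaxation of the CIAP at the nodes of a branching tree. They derived a closed formula for one binary control and concluded that one should branch forward in time. They also bounded the number of leaves by $O(N^\sigma)$ when at most $\sigma$ switches are allowed. We ask how much a different branching rule, or an exact treatment of the combinatorial constraints in the relaxation, could gain.

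The worst-case optimal value of the CIAP has received much attention. Without combinatorial constraints and on equidistant grids, this is the chairman assignment problem of Meijer [11] and Tijdeman [15]. Liu and Reis [10] extended its sharp bound to arbitrary grids, and Sager and Zeile [14] gave bounds under switching limits. On equidistant grids, the problem without switching limits can be solved by matching [1]. These results do not determine what a branching tree can prove about a given instance.

Exponential lower bounds for branch and bound go back to Jeroslow [8] and Chvátal [2]. They now extend to general disjunctions [3], even for lot-sizing [4]. On the other hand, a tolerance can make trees small. Encz, Mastrolilli and Vercesi [5] showed that branch and bound is a polynomial-time approximation scheme for knapsack problems and for makespan scheduling on a fixed number of machines.

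We show that no rule for branching on the binary variables achieves this for the CIAP with the Lagrangian bound. We also locate the factor at which exponential trees become necessary:

| Setting ($m\ge2$ fixed) | Threshold | Leaves sufficient above the threshold |
|---|---|---|
| one binary control, arbitrary grid | $2$ | $N+1$ |
| $m$ modes, equidistant grid | $2-\frac1{m-1}$ | $(m-1)N+1$ |
| $m$ modes, arbitrary grid | $3-\frac1{m-1}$ | $\exp((\log N)^{O(1)})$ |
| switching limit in the input | $\infty$ | – |

The first three rows have no combinatorial constraints besides SOS1. We know of no earlier lower bound for the CIAP that holds for all variable branching rules.

Section 2 fixes the model. Section 3 treats one control, several controls and switching limits, in this order. Section 4 discusses the scope of the results.

## 2 Problem formulation

### 2.1 Combinatorial integral approximation

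The grid points are numbered $0,\dots,N$, and $[i,j]$ denotes a range of grid points. Interval $j$ lies between the points $j-1$ and $j$ and has length $\Delta_j>0$.

A *fractional control* with $m\ge2$ modes is a matrix $x\in[0,1]^{m\times N}$ whose columns sum to one. A *binary control* is an integral one, so it satisfies the SOS1 constraint. A single on/off control corresponds to $m=2$. Given a fractional control $q$, put

$$E_k(x,t)=\sum_{j\le t}(x_{k,j}-q_{k,j})\Delta_j,\qquad \eta(x)=\max_{k,t}|E_k(x,t)|.$$

Note that $\sum_kE_k(x,t)=0$. For a set $\Omega$ of admissible binary controls, the CIAP asks for $\eta^*=\min_{p\in\Omega}\eta(p)$. Except in Section 3.3, $\Omega$ consists of all binary controls.

Throughout, $\delta=\frac1{2m-2}$. We use one external rounding result.

**Theorem 1** (Liu and Reis [10, Theorem 1])**.** *For every fractional control $x$ there is a binary control $p$ such that, for all $k$ and $t$,*

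$$\Big|\sum_{j\le t}(p_{k,j}-x_{k,j})\Delta_j\Big|\le(1-\delta)\max_j\Delta_j.$$

### 2.2 Branching trees and Lagrangian bounds

A *subproblem* is a set $C\subseteq\Omega$ obtained by fixing some variables $p_{k,j}$ to 0 or 1. As in [9], we dualize the inequalities $\eta\ge\pm E_k(p,t)$ and keep all other constraints. With nonnegative multipliers of total sum one, the bound is

$$z(C)=\max_{\lambda,\mu}\ \min_{p\in C}\sum_{k,t}(\lambda_{k,t}-\mu_{k,t})E_k(p,t)=\min_{x\in\operatorname{conv}C}\eta(x), \tag{1}$$

where $z(\emptyset)=\infty$. The second equality is the standard consequence of the minimax theorem, compare [6].

Without combinatorial constraints, $C$ is given by a set of allowed modes for each interval. Then $\operatorname{conv}C$ consists of all fractional controls supported on the allowed modes, so $z(C)$ equals the LP bound.

**Definition 2.** *Let $\rho\ge1$. A $\rho$-certificate is a family of subproblems that covers $\Omega$ and satisfies $z(C)\ge\eta^*/\rho$ for each member $C$. A branching tree splits each inner node on one unfixed variable or on the mode of one interval. It certifies the factor $\rho$ if its leaves form a $\rho$-certificate.*

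Suppose a branch and bound run uses such branchings and bounds no stronger than (1). If it proves that its incumbent is within a factor $\rho$ of optimal, its leaves form a $\rho$-certificate. This includes Algorithm 1 of [9].

## 3 Analysis of the branching trees of the CIAP

Our main result is the following.

**Theorem 3.** *Fix $m\ge2$ and $\rho\ge1$, and let $\Omega$ consist of all binary controls.*

*(a) If $\rho<3-\frac1{m-1}$, then for all large $N$ there is an instance with $\Delta_j\in\{1,4\}$ on which every $\rho$-certificate has $2^{\Omega(N)}$ members.*

*(b) If $\rho>3-\frac1{m-1}$, then every instance with $N\ge2$ has a branching tree that certifies $\rho$ with at most $\exp\big(O((\log N)^{2^{m+1}-2})\big)$ leaves.*

*(c) If $\rho<2-\frac1{m-1}$, the conclusion of (a) holds on equidistant grids. On every equidistant grid, branching forward in time certifies $2-\frac1{m-1}$ with at most $(m-1)N+1$ leaves.*

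*The implied constants depend only on $m$ and $\rho$.*

### 3.1 One-dimensional case

For one binary control, strong branching attains the threshold itself.

**Proposition 4.** *For $m=2$, a branching tree with at most $N+1$ leaves that certifies the factor 2 can be found with $O(N^2)$ evaluations of $z$.*

*Proof.* At a node $C$, evaluate $z$ for every way of fixing one free interval, and let $\theta$ be the largest value. Branch on the corresponding interval, keep the child of value $\theta$ as a leaf, and continue with its sibling. After $N$ branchings a single control remains. It therefore suffices to show that $\eta^*\le2\theta$ at each step.

Let $P=\{x\in\operatorname{conv}C:\eta(x)\le\theta\}$. Let $\alpha_t\ge-\theta$ and $\beta_t\le\theta$ be the minimum and maximum of $E_1(x,t)$ on $P$. We construct $p\in C$ with

$$\alpha_t-\theta\le E_1(p,t)\le\beta_t+\theta\quad\text{for all }t, \tag{2}$$

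which gives $\eta(p)\le2\theta$.

Condition (2) holds at $t=0$. A fixed interval preserves it, because it shifts all three quantities equally.

Let interval $t$ be free, and write $e=E_1(p,t-1)$. Mode 1 adds some $d^+\ge0$ to the error, and mode 2 subtracts some $d^-\ge0$. Fractional increments lie between these two, so $\beta_t\ge\beta_{t-1}-d^-$ and $\alpha_t\le\alpha_{t-1}+d^+$. By induction,

$$e-d^-\le\beta_t+\theta,\qquad e+d^+\ge\alpha_t-\theta.$$

For each of the two modes, $P$ contains a point that uses only this mode on interval $t$. Hence $\alpha_t\le\theta-d^-$ and $\beta_t\ge d^+-\theta$. If $e\ge0$, choose mode 2, so that $e-d^-\ge\alpha_t-\theta$. If $e<0$, choose mode 1, so that $e+d^+\le\beta_t+\theta$. In both cases (2) holds at $t$. □

**Remark 5.** On arbitrary grids, forward branching may need the full tree for any given factor $\rho$. Take $q\equiv\frac12$ on $N-1$ unit intervals followed by one interval of length $2\rho N$. Then $\eta^*/\rho\ge N/2$, while $z\le(N-1)/2$ until the last interval is fixed. Forward branching thus needs all $2^N$ leaves.

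### 3.2 Multiple controls with SOS1-constraint

#### 3.2.1 Hard instances

The instances consist of long arcs on which two modes have weights close to $\frac12$. Along such an arc the error drifts slowly, and a few unfixed variables suffice to cancel the drift in the relaxation.

The accumulated drifts are chosen to produce the residues of the extremal example in [10, Proposition 3]. The counting argument is in the tradition of [2, 8].

**Definition 6.** *Fix integers $b,n\ge1$.*

*A $(k,l,\gamma)$-transfer consists of $2bn$ unit intervals on which*

$$q_k=\tfrac12+\tfrac{\gamma}{2bn},\qquad q_l=\tfrac12-\tfrac{\gamma}{2bn}.$$

*It is divided into $b$ consecutive blocks, each made of $n$ consecutive pairs of intervals.*

*A test consists, for each $k<m$ in turn, of four intervals of length 4 on which*

$$(q_k,q_m)=(\tfrac78,\tfrac18),\ (\tfrac18,\tfrac78),\ (\tfrac18,\tfrac78),\ (\tfrac78,\tfrac18).$$

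*The mode of weight $\frac78$ is the major mode of the interval.*

*The instance $\mathcal I$ is the concatenation of*

1. *the $(k,m,\delta)$-transfers for $k=1,\dots,m-1$,*
2. *a test,*
3. *the $(1,k,2\delta)$-transfers for $k=2,\dots,m-1$,*
4. *a second test.*

*The equidistant instance $\mathcal I^{\rm eq}$ is obtained by omitting the tests.*

All transfers have $\gamma\le\frac12$. The instance $\mathcal I$ has $2(2m-3)bn+8(m-1)$ intervals.

**Lemma 7.** *We have $\eta^*\ge1-\delta$ on $\mathcal I^{\rm eq}$ and $\eta^*\ge\frac32-\delta$ on $\mathcal I$.*

*Proof.* Let $p$ be a binary control. If $p$ avoids the major mode on a test interval, the error of that mode falls by $\frac72$, and $\eta(p)\ge\frac74$. So assume that $p$ uses all major modes. A test then returns all errors to their initial values. In between, each $E_k$ with $k<m$ moves by $\frac12$ in both directions.

Let $t_1$ and $t_2$ be the ends of parts 1 and 3. It suffices to find $k<m$ with $|E_k|\ge1-\delta$ at $t_1$ or $t_2$.

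Modulo 1, a $(k,l,\gamma)$-transfer changes $E_k$ by $-\gamma$, changes $E_l$ by $\gamma$, and leaves the other errors unchanged. Since $-(2m-3)\delta=\delta-1$, we obtain

$$E_k(p,t_1)\equiv-\delta,\qquad E_k(p,t_2)\equiv\delta\pmod 1\qquad\text{for all }k<m.$$

If all these errors had absolute value below $1-\delta$, they would equal $-\delta$ and $\delta$, respectively. Then $E_m(p,t_1)=\frac12$ and $E_m(p,t_2)=-\frac12$. But $q_m=0$ in part 3, so $E_m$ cannot decrease there. □

**Lemma 8.** *On either instance, at least $2^n$ subproblems with $z(C)>\frac12(1+\frac1b)$ are needed to cover $\Omega$.*

*Proof.* Let $H$ be the set of controls that use the major modes in the tests, and that use $k$ and $l$ once each in every pair of a $(k,l,\gamma)$-transfer. Let $z(C)>\frac12(1+\frac1b)$ and $p\in C\cap H$.

Call a block of a $(k,l,\gamma)$-transfer *flexible* if it contains an interval on which $p$ uses $l$ and $C$ allows $k$. Suppose all blocks are flexible. In one such interval of each block, move the weight $\gamma/b$ from $l$ to $k$. This yields a point $x\in\operatorname{conv}C$ whose errors vanish at the end of every block.

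After $s$ intervals of a block, $E_k=-E_l$ is the sum of three terms:

- a number in $\{0,\pm\frac12\}$, coming from the pairs;
- the drift $-s\gamma/(2bn)$, which lies between $-\gamma/b$ and $0$;
- the correction, which is $0$ or $\gamma/b$.

The other errors are zero. Within the tests, all errors have absolute value at most $\frac12$. Thus $\eta(x)\le\frac12+\frac1{2b}$, contradicting (1).

Hence some block is not flexible. Every control in $C\cap H$ agrees with $p$ on the $n$ pairs of this block. Therefore $|C\cap H|\le2^{-n}|H|$. □

*Proof of Theorem 3(a) and (c).* For (a), choose $b$ with $\rho(1+\frac1b)<3-2\delta$. By Lemma 7, $\eta^*/\rho>\frac12(1+\frac1b)$ on $\mathcal I$, so Lemma 8 applies.

For given $N$, take $n$ as large as possible. Fill the remaining places at the end with unit intervals on which $q$ and the controls in $H$ use mode 1. Both lemmas remain valid, and $n=\Omega(N)$. The lower bound in (c) follows in the same way from $\mathcal I^{\rm eq}$.

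For the upper bound in (c), let all lengths be $\Delta$. Branch forward in time, but only at nodes whose fixed prefix has error below $\Delta/2$. Each $E_k(p,t)$ is determined modulo $\Delta$, so there is at most one such node at each depth. This gives at most $(m-1)N+1$ leaves. Each leaf is a single control or has $z\ge\Delta/2$. By Theorem 1, $\Delta/2\ge\eta^*/(2-2\delta)$. □

#### 3.2.2 Small trees on arbitrary grids

We now prove Theorem 3(b). We branch only on long intervals, because short ones can be rounded by Theorem 1. The proof has three steps:

1. The assignment of long intervals around one grid point can be read with polynomially many branches.
2. Every assignment has an obstruction that is visible from at most two grid points.
3. A nested binary search finds such an obstruction, up to a small tolerance.

Assume $\eta^*>0$. Choose $\varepsilon\in(0,1)$ with $\rho(1-\varepsilon)>3-2\delta$, and rescale time so that $\eta^*=\rho(1-\varepsilon)$. We need a tree whose leaves satisfy $z\ge1-\varepsilon$.

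Call interval $j$ *long* if $\Delta_j>2$, and *short* otherwise. A *pattern* $\pi$ is the restriction of a binary control to the long intervals. A *completion* of $\pi$ is a fractional control that agrees with $\pi$ there. We claim that

$$\text{no pattern has a completion }x\text{ with }\eta(x)\le1. \tag{3}$$

Otherwise Theorem 1, applied to the short intervals of $x$, would give $\eta^*\le1+2(1-\delta)$.

For a pattern $\pi$, define

$$y_k(t)=\sum_{j\le t,\ j\text{ long}}\pi_{k,j}\Delta_j-\sum_{j\le t}q_{k,j}\Delta_j.$$

If a fractional control $x$ agrees with row $k$ of $\pi$ between the grid points $i\le j$, then

$$E_k(x,j)-E_k(x,i)\ge y_k(j)-y_k(i). \tag{4}$$

**Definition 9.** *Mode $k$ is calm on $[i,j]$ if any two values of $y_k$ on $[i,j]$ differ by at most 2. A set of modes is calm if all its members are.*

*For $1\le t\le N$, let $t_k^+$ be the first $j>t$ such that $k$ is not calm on $[t,j]$, or $N$ if there is none. Let $t_k^-$ be the last $i<t$ such that $k$ is not calm on $[i,t]$, or $0$ if there is none.*

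*The probe at $t$ reads, for each $k$, row $k$ of $\pi$ between $t_k^-$ and $t_k^+$. Its outcome is denoted by $o_t(\pi)$.*

A probe is carried out by branching on single variables, moving outward from $t$. Variables whose values are already implied are skipped.

**Lemma 10.** *(i) A probe has at most $(2N^2)^{2m}$ outcomes.*

*(ii) Let $o_t(\pi)=o_t(\pi')$, and let $\pi''$ follow $\pi$ up to the point $t$ and $\pi'$ afterwards. Then $o_i(\pi'')=o_i(\pi)$ for $i\le t$, and $o_i(\pi'')=o_i(\pi')$ for $i\ge t$.*

*Proof.* (i) A row that is calm on a given window is determined there by a point at which $y_k$ is minimal. To see this, normalize two such rows to have the value 0 at a common minimum point. Both functions then take values between 0 and 2. Moving away from that point, the first disagreement would separate them by some $\Delta_j>2$, which is impossible.

The reading of one row in one direction is determined by its stopping point, its calm part before the last interval, and one last bit. This gives at most $2N^2$ possibilities.

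(ii) Row $k$ of $\pi''$ agrees with that of $\pi$ up to $t_k^+$. A probe of $\pi$ at $i\le t$ does not read this row beyond $t_k^+$. The case $i\ge t$ is symmetric. □

Put $w_0=0$ and $w_i=1$ for $i\ge1$. The outcome at $t$ determines

$$L_k(t)=\max_{t_k^-\le i\le t}\big(y_k(t)-y_k(i)-w_i\big)\ \ge-1,$$

$$U_k(t)=\min_{t\le j\le t_k^+}\big(1+y_k(t)-y_k(j)\big)\ \le1.$$

For a nonempty proper subset $R$ of the modes, let

$$y_R=\sum_{k\in R}y_k,\qquad f_R=-\sum_{k\notin R}U_k,\qquad g_R=-\sum_{k\notin R}L_k.$$

For $1\le i<j\le N$, define the *excess*

$$e_R(i,j)=f_R(i)+y_R(j)-y_R(i)-g_R(j).$$

**Definition 11.** *An outcome at $t$ is bad if $L_k(t)>U_k(t)$ for some $k$, or $\sum_kL_k(t)>0$, or $\sum_kU_k(t)<0$.*

*An $R$-conflict of a pattern is a pair $1\le i<j\le N$ such that $R$ is calm on $[i,j]$ and $e_R(i,j)>0$.*

*A witness at a node consists of probed points $i<j$ and a set $R$ such that the rows of the pattern in $R$ are known between $i$ and $j$, and $e_R(i,j)>-\varepsilon$.*

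A node $C$ with a bad outcome or a witness has $z(C)>1-\varepsilon$. Indeed, suppose $x\in\operatorname{conv}C$ and $\eta(x)\le1-\varepsilon$. By (4), every probed point satisfies

$$L_k(t)\le E_k(x,t)\le U_k(t)-\varepsilon.$$

Since the errors sum to zero, its outcome is not bad, and

$$f_R(t)+\varepsilon\le\sum_{k\in R}E_k(x,t)\le g_R(t).$$

Summing (4) over $R$ now gives $e_R(i,j)\le-\varepsilon$ whenever $i$ and $j$ are probed and the rows in $R$ are known between them.

**Lemma 12.** *Every pattern has a bad outcome at some point or an $R$-conflict for some $R$.*

*Proof.* Suppose $\pi$ has neither. We construct a completion that contradicts (3).

*Step 1: the ranges in $L_k$ and $U_k$ can be extended.* We first show that

$$y_k(j)-y_k(i)\le1+w_i\qquad(0\le i<j\le N). \tag{5}$$

If not, take a violating pair with $j$ minimal, and then $i$ maximal. For $i<s<j$, minimality gives $y_k(s)<y_k(j)$, and maximality gives $y_k(s)\ge y_k(j)-2$. So $k$ is calm on $[i+1,j]$, and $j_k^-\le i$. Then $L_k(j)>1\ge U_k(j)$, a contradiction.

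Now let $i$ minimize $y_k(i)+w_i$ on $[0,t]$. By this choice and (5), the values of $y_k$ on $[i+1,t]$ lie within 1 of $y_k(i)+w_i$. Hence $i\ge t_k^-$. Similarly, if $j$ maximizes $y_k$ on $[t,N]$, then $k$ is calm on $[t,j]$ by (5), and $j\le t_k^+$. Consequently, for $t\ge1$,

$$A_k(t):=L_k(t)-y_k(t)=\max_{0\le i\le t}(-y_k(i)-w_i),$$

$$B_k(t):=U_k(t)-y_k(t)=\min_{t\le j\le N}(1-y_k(j)).$$

Both functions are nondecreasing.

*Step 2: demand does not exceed capacity.* Let $T(t)=-\sum_ky_k(t)$. This is the total length of the short intervals up to $t$. As no outcome is bad,

$$0\le A_k(t)\le B_k(t),\qquad \sum_kA_k(t)\le T(t)\le\sum_kB_k(t). \tag{6}$$

Set $B_k(0)=0$. We claim that

$$\sum_k\max\{A_k(j)-B_k(i),0\}\le T(j)-T(i)\qquad(0\le i<j\le N). \tag{7}$$

For $i=0$ this follows from (6). For $i\ge1$, let $R=\{k:A_k(j)\le B_k(i)\}$. If $R$ contains all modes, (7) is trivial. If $R$ is empty, (7) follows from (6).

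In the remaining case, note that $-1-A_k(j)\le y_k\le1-B_k(i)$ on $[i,j]$. So $R$ is calm there. The left side of (7) minus its right side equals $e_R(i,j)$, which is at most zero because there is no conflict.

*Step 3: distributing the short intervals.* We use the classical earliest-deadline argument, compare [7]. Regard the real numbers $0<\xi\le B_k(N)$ as divisible work of mode $k$. The release date of $\xi$ is the first $t$ with $B_k(t)\ge\xi$. Its deadline is the first $t$ with $A_k(t)\ge\xi$, or infinity if there is none. By (6), no release date exceeds its deadline.

In interval $t$, process the amount $T(t)-T(t-1)$ of released work, earliest deadlines first. By (6), enough work is always available.

Suppose some work with deadline $j$ remains after interval $j$. Let $i\le j$ be the last interval that processes work with deadline greater than $j$, and let $i=0$ if there is none. All work released by $i$ and due by $j$ is finished by $i$. In particular, $i<j$. The intervals $i+1,\dots,j$ therefore process only work released after $i$ and due by $j$, and they do not finish it. The total amount of this work is the left side of (7), a contradiction.

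Hence the amount $X_k(t)$ of mode $k$ processed by time $t$ lies between $A_k(t)$ and $B_k(t)$. Setting $x_{k,t}=(X_k(t)-X_k(t-1))/\Delta_t$ on the short intervals defines a completion. Its errors $y_k+X_k$ lie between $L_k\ge-1$ and $U_k\le1$, contradicting (3). □

It remains to search efficiently. A *task* consists of

- a window $I\subseteq[1,N]$,
- a family $\mathcal R$ of nonempty proper sets of modes,
- for each $t\in I$, a set of *forbidden* outcomes that includes the bad ones.

A pattern *evades* the task if, within $I$, it has no forbidden outcome and no $R$-conflict with $R\in\mathcal R$. The task is *total* if no pattern evades it. To *solve* a task means to probe an unknown pattern adaptively until a forbidden outcome or a witness is found.

**Lemma 13.** *Let $\Lambda=1+\log_2N$. Every total task with $|\mathcal R|\le r$ can be solved with $D_r=O(\Lambda^{2r+1})$ probes. The constant depends only on $m$, $r$ and $\varepsilon$.*

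*Proof.* We use induction on $r$. Step 1 removes a set that is calm on the whole window. Step 2 uses this to halve a general window.

Suppose a point $v$ has been probed and its outcome is not forbidden. We may then *pin* $v$, that is, forbid all other outcomes at $v$. The task stays total, and the added outcomes will never be observed.

The outcome at $v$ tells us for which $i$ a set $R$ is calm between $i$ and $v$. For these $i$, put

$$F^v_R(i)=f_R(i)+y_R(v)-y_R(i),\qquad G^v_R(i)=g_R(i)+y_R(v)-y_R(i).$$

Once $v$ is pinned, these are functions of the outcome at $i$. They have absolute value at most $2m$ unless that outcome is bad. Conditions on them below apply only where they are defined.

If $i<j$ and both terms are defined, then

$$e_R(i,j)=F^v_R(i)-G^v_R(j),$$

and the probe at $v$ has revealed the rows in $R$ between $i$ and $j$.

*Step 1: a calm window.* Consider a total task on $[u,t]$ in which $t$ is pinned and some $R_0\in\mathcal R$ is calm on $[u,t]$. We solve it with $O(\Lambda D_{r-1})$ probes.

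Write $F=F^t_{R_0}$ and $G=G^t_{R_0}$. A *level* is a multiple $c$ of $\varepsilon$ with $|c|\le2m+\varepsilon$. Call an outcome *$c$-high* if $F\ge c$, and *$c$-low* if $G<c+\varepsilon$. An observed $c$-high outcome at an earlier point than an observed $c$-low outcome gives a witness. Conversely, every $R_0$-conflict $(i,j)$ between outcomes that are not bad is such a pair, with $c=\varepsilon\lfloor F(i)/\varepsilon\rfloor$.

For each level keep two points, initially $\alpha_c=u$ and $\beta_c=t$. In each round, put $\tau_c=\lfloor(\alpha_c+\beta_c)/2\rfloor$ and modify the given task as follows. Remove $R_0$ from $\mathcal R$. For every level $c$, also forbid the $c$-high outcomes before $\tau_c$ and the $c$-low outcomes after $\tau_c$.

A pattern evading the modified task has no $R_0$-conflict $(i,j)$, since that would require $i\ge\tau_c\ge j$. So the modified task is total, and we solve it with $D_{r-1}$ probes.

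If this does not solve the given task, there are two possibilities. Either we have found a $c$-high outcome at some $i<\tau_c$, and we set $\beta_c=i$. Or we have found a $c$-low outcome at some $j>\tau_c$, and we set $\alpha_c=j$. In both cases the number of points in $[\alpha_c,\beta_c]$ is at least halved.

The number of levels is constant, so after $O(\Lambda)$ rounds some level has $\beta_c<\alpha_c$. Both points have then been updated, and they form a witness.

*Step 2: halving the window.* Consider a total task on $[a,a']$. If $a'-a\le1$, probing all points solves it.

Otherwise probe $t=\lfloor(a+a')/2\rfloor$. Let $u$ be the least point of $[a,t]$ such that some $R\in\mathcal R$ is calm on $[u,t]$, with $u=t$ if $\mathcal R$ is empty. Probe $u$. Unless a forbidden outcome has appeared, pin $u$ and $t$.

For each $R\in\mathcal R$, we keep a value $\bar G_R$ of $G^u_R$ and a value $\bar F_R$ of $F^t_R$, each observed at some point of $[u,t]$. Initially $\bar G_R=G^u_R(u)$ and $\bar F_R=F^t_R(t)$. Form three tasks that inherit $\mathcal R$ and the forbidden outcomes. For each $R\in\mathcal R$, they additionally forbid the following outcomes:

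| Task | Window | Additionally forbidden |
|---|---|---|
| left | $[a,u]$ | $F^u_R(i)>\bar G_R-\varepsilon$, for $i<u$ |
| middle | $[u,t]$ | $G^u_R(j)<\bar G_R-\varepsilon$, and also $F^t_R(i)>\bar F_R+\varepsilon$ |
| right | $[t,a']$ | $G^t_R(j)<\bar F_R+\varepsilon$, for $j>t$ |

At least one of the three is total. Otherwise, splice three evading patterns at $u$ and $t$. By Lemma 10(ii), the resulting pattern evades all three tasks. An $R$-conflict $(i,j)$ of this pattern in $[a,a']$, with $R\in\mathcal R$, must therefore satisfy $i<u<j$ or $i<t<j$.

- If $i<u<j$, the choice of $u$ gives $j<t$. Then $F^u_R(i)\le\bar G_R-\varepsilon\le G^u_R(j)$.
- If $i<t<j$, the choice of $u$ gives $i\ge u$. Then $F^t_R(i)\le\bar F_R+\varepsilon\le G^t_R(j)$.

In both cases $e_R(i,j)\le0$. So the spliced pattern evades the original task, a contradiction.

If the left task is total, we continue with it alone. Any additionally forbidden outcome found there forms a witness with the point at which $\bar G_R$ was observed. Solving the left task thus solves the original one. The same holds for the right task, using $\bar F_R$. In either case the new window has length at most $\lceil(a'-a)/2\rceil$.

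Otherwise the middle task is total. This cannot happen if $\mathcal R$ is empty, because then $u=t$ and the pattern being probed evades it. So Step 1 applies. It either solves the original task or finds an additionally forbidden outcome that is not bad.

In the latter case, we use this outcome to decrease some $\bar G_R$, or increase some $\bar F_R$, by more than $\varepsilon$. Then we form the three tasks again. This happens at most $8rm/\varepsilon$ times.

There are $O(\Lambda)$ halvings in total. Hence $D_0=O(\Lambda)$ and $D_r=O(\Lambda^2D_{r-1})$. □

*Proof of Theorem 3(b).* Take the window $[1,N]$ and all $r=2^m-2$ nonempty proper sets of modes. Forbid exactly the bad outcomes. This task is total by Lemma 12.

The strategy of Lemma 13 defines a branching tree in which every leaf has a bad outcome or a witness. Every leaf therefore satisfies $z>1-\varepsilon=\eta^*/\rho$. By Lemma 10(i), the number of leaves is at most $(2N^2)^{2mD_r}=\exp(O(\Lambda^{2r+2}))$. □

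### 3.3 Additional combinatorial constraints

Let $m=2$, let all intervals have length one, and write $p_j=p_{1,j}$. Now $\Omega$ consists of the controls with at most $\sigma=2h$ switches, where $h\ge1$. The bound used in [9] ignores this constraint apart from a feasibility check. The next result holds even for the stronger bound (1), which includes it exactly.

**Proposition 14.** *Let $\rho\ge1$ be an integer.*

*(a) Let $q\equiv\frac12$, and let $N>2\rho(\sigma+1)$ be even. Every branching tree that certifies $\rho$ has at least $2^{\sigma/2}$ leaves.*

*(b) Let $K=10\rho h^2$, let $N\ge2K$ be a multiple of $K$, and let $q_1\equiv K/N$. Every branching tree that certifies $\rho$ has at least $(N/K^2)^{\sigma/2}$ leaves.*

*Proof.* (a) Every admissible control is constant on at least $N/(\sigma+1)$ consecutive intervals. Hence $\eta^*\ge N/(4\sigma+4)>\rho/2$.

Group the intervals into consecutive pairs and walk down from the root. When a pair is first branched on, choose either child. When its second variable is branched on, choose the complementary value.

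Suppose at most $h$ pairs have been touched. Complete each of them to 01 or 10, and fill the other intervals once with zeros and once with ones. Both controls lie in the current subproblem, and their average has error at most $\frac12$. The node is therefore not a leaf. Every walk thus makes at least $h$ free choices, which gives $2^h$ leaves.

(b) An admissible control with error $\eta$ has at most $h+1$ runs of ones. Each run has length at most $4\eta$, since $q_1\le\frac12$. The control has at least $K-\eta$ ones. Hence $\eta^*\ge K/(4h+5)>\rho h$.

Let $Z=\lfloor hN/K^2\rfloor$. Consider a node with at most $h-1$ variables fixed to one and at most $Z$ fixed to zero. Divide the horizon into $N/K$ cells of $K$ consecutive intervals. For each cell, form a control that is one at the fixed ones, one on the whole cell if the cell contains no fixed zero, and zero elsewhere. These controls have at most $h$ runs of ones, so they lie in the subproblem.

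Their average equals $q_1$, except at the fixed ones and in at most $Z$ cells. Its error $E_1$ lies between $-ZK^2/N\ge-h$ and $h-1$. So $z\le h<\eta^*/\rho$, and the node is not a leaf.

Every path from the root thus continues until it has fixed $h$ ones or $Z+1$ zeros. The number of such initial paths is

$$\binom{Z+1+h}{h}\ge\Big(\frac{Z+1}{h}\Big)^h\ge\Big(\frac N{K^2}\Big)^h.\qquad\square$$

With $\sigma$ close to $N/(2\rho)$, part (a) gives $2^{\Omega(N)}$ leaves for every constant factor. For fixed even $\sigma$, part (b) shows that no variable branching rule reduces the tree size $O(N^\sigma)$ of [9, Corollary 7] below order $N^{\sigma/2}$, even if only a constant factor is required.

## 4 Conclusions

For a fixed number of modes and no combinatorial constraints, the Lagrangian bound has a sharp approximation threshold. It is $3-\frac1{m-1}$ on arbitrary grids and $2-\frac1{m-1}$ on equidistant ones. The forward branching rule of [9] attains the second threshold. On arbitrary grids it can need the full tree for any constant factor, although much smaller trees exist above the threshold.

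The lower bounds concern subproblems obtained by fixing binary variables. They do not cover branching on cumulative sums, cutting planes that involve $\eta$, or the merging of nodes. For fixed $m$, dynamic programming over the cumulative sums solves the instances of Definition 6 in polynomial time. Passing the thresholds with small trees therefore requires a change of method beyond the choice of branching variable.

Two questions remain open for $m\ge3$ on arbitrary grids. We have not decided the case $\rho=3-\frac1{m-1}$ itself. Also, Theorem 3(b) only shows that small trees exist, and we do not know whether an efficient rule can produce trees of polynomial size for every larger factor.
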